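# Finite mixture models confidently learn the wrong number of components under long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite mixture model (FMM) with a prior on the number of components assumes that the components have a known shape and that the observations are independent. When the shape is slightly wrong, the component-count posterior is known to diverge. We ask what happens when the shape is exactly right and independence is slightly wrong. We take a mixture of $k_0$ univariate Gaussians observed under Gaussian noise of arbitrarily small amplitude, with correlations decaying like $n^{-D}$. For $D>1/3$ the posterior is consistent. For $D<1/3$, with $1/D$ not an integer, it is inconsistent but does not diverge: it concentrates on one wrong value $k_0R_N$. The multiplier $R_N$ has a limit law that depends only on $D$ and charges exactly the integers between $\lceil 1/D\rceil/3$ and $\lceil 1/D\rceil/2$. Along a single growing data set, the posterior becomes nearly certain of each possible value infinitely often.

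## 1 Introduction

A standard way to count the subpopulations in a data set is to fit a finite mixture model (FMM) with a prior on the number of components (Richardson and Green, 1997; Miller and Harrison, 2018). If the model is correct, the posterior concentrates on the true count (Nobile, 1994). Cai, Campbell and Broderick (2020) showed that this guarantee is fragile. Under mild conditions, any error in the component shapes drives the posterior probability of every fixed count to zero.

Both results take the observations to be independent. But measurements made one after another often share a slow instrumental drift. If the drift is Gaussian and the subpopulations are Gaussian, then each observation still follows a Gaussian mixture with the original number of components. *Does the FMM recover that number when independence is its only false assumption?*

Two answers suggest themselves. The marginal distribution lies in the model and the data are ergodic, so one might expect consistency. The model is misspecified, so one might expect divergence. We show that consistency survives even fairly long memory, and that beyond a sharp threshold both answers are wrong. The posterior splits every true component into the same finite number of pieces, and it becomes certain of the resulting count. The limit law of the number of pieces depends only on the decay exponent of the correlations. It does not depend on the amplitude of the drift, the true mixture, or the prior. For strong enough memory this law is not a point mass, so independent replications of an experiment yield confident and contradictory counts at all large sample sizes.

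Section 2 states the result, Section 3 gives the assumptions, and Section 4 contains the proof. Section 5 follows the posterior along one growing data set. Sections 6 and 7 cover related work and examples.

**Why existing results do not settle the question.** The divergence argument of Cai et al. finds a fixed neighborhood of the data distribution that contains no mixture with few components. No such neighborhood exists here. Consistency arguments compare a complexity penalty with likelihood fluctuations, which here grow polynomially in the sample size $N$. The extra components arise at a scale strictly between $N^{-1/2}$ and $1$, where the model is singular. Counting them requires the typical ranks of a real moment problem and sharp bounds on prior volume near the singularity. We prove both, with component-specific variances and without a compact parameter space or an upper bound on the count.

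## 2 Main result

Let $\psi_\theta$ be the normal density with mean $a$ and variance $b$, where $\theta=(a,b)\in\Theta=\mathbb R\times(0,\infty)$. The FMM draws a count $k$ and a mixing measure $g=\sum_{i\le k}w_i\delta_{\theta_i}$ from a prior $\Pi$. It treats $X_{1:N}$ as i.i.d. with density $f=\int\psi_\theta\,dg(\theta)$.

The data are in fact
$$X_n=Y_n+U_n,$$
where the $Y_n$ are i.i.d. from a mixture of $k_0$ Gaussians and $U$ is an independent, centered, stationary Gaussian sequence with covariance $\rho(n)$.

**Theorem 2.1 (Main result).** *Suppose the data and the prior satisfy Assumptions 3.1 and 3.2.*

*(a) If $\sum_n|\rho(n)|^3<\infty$, then $\Pi(k_0\mid X_{1:N})\to1$ in probability.*

*(b) Suppose $\rho(n)\sim c_0n^{-D}$, where $c_0>0$, $0<D<1/3$ and $1/D\notin\mathbb N$. Put $m=\lfloor1/D\rfloor$. There are random integers $R_N$, depending only on $U_{1:N}$, such that*
$$\Pi(k_0R_N\mid X_{1:N})\longrightarrow1\quad\text{in probability}.$$
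*Moreover $R_N$ converges in law to a variable $R$ whose distribution depends only on $D$, and for integers $r$,*
$$\mathbb P(R=r)>0\iff\frac{m+1}3\le r\le\frac{m+1}2 .$$

In case (b) we always have $R\ge2$, so the posterior probability of the true count tends to zero.

The multiplier is explicit. Define polynomials $M_j$ on the whole plane, including $b\le0$, by
$$\sum_{j\ge0}M_j(a,b)\frac{x^j}{j!}=e^{ax+bx^2/2}.$$
For $b>0$ these are the moments of $\psi_{(a,b)}$. For $b<0$ they are scaled Hermite polynomials in $a$. The *rank* of $z\in\mathbb R^m$ is the least $r$ such that
$$z_j=\sum_{i=1}^rw_iM_j(\theta_i),\qquad 1\le j\le m,\tag{1}$$
for some positive weights summing to one and some $\theta_i\in\mathbb R^2$. Negative $b$ is allowed because the $\theta_i$ will be displacements of a true component. We prove the theorem with
$$R_N=\operatorname{rank}(A_1,\dots,A_m),\qquad A_j=\frac1N\sum_{n=1}^NM_j\big(U_n,-\rho(0)\big).$$
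Informally, the first $m$ Hermite averages of the noise exceed the resolution $N^{-1/2}$ of the likelihood, and the others do not. The posterior uses the fewest components that reproduce those $m$ numbers. The possible values are given by the following result, proved in Appendix A.

**Proposition 2.2.** *Let $m\ge2$. Every $z\in\mathbb R^m$ has finite rank. The set of points of rank $r$ has positive Lebesgue measure if and only if $(m+1)/3\le r\le(m+1)/2$.*

**Extension: one growing data set.** Theorem 2.1 leaves open whether each data sequence eventually settles on a count of its own. Section 5 shows that it does not when $R$ has more than one possible value.

## 3 Precise setup and assumptions in Theorem 2.1

### 3.1 Notation and setup

For $\theta=(a,b)\in\mathbb R^2$ put $\|\theta\|=|a|+|b|^{1/2}$ and $s\cdot\theta=(sa,s^2b)$. For a finitely supported signed measure $\nu$, write $M_j(\nu)=\int M_j\,d\nu$. The generating function gives $\partial_aM_j=jM_{j-1}$ and
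$$M_j(s\cdot\theta)=s^jM_j(\theta),\qquad M_j(\theta+\theta')=\sum_{l\le j}\binom jlM_l(\theta)M_{j-l}(\theta'),\qquad |M_j(\theta)|\le(C\|\theta\|)^j\sqrt{j!}.\tag{2}$$
Constants $C,c>0$, and those implied by $\lesssim$, do not depend on $N$. We write $\mathbb D$ for the closed unit disc in $\mathbb R^2$.

Let $\Delta_r$ be the open simplex of $r$ weights. Let $\mu_r:\Delta_r\times\mathbb R^{2r}\to\mathbb R^m$ be the map in (1), and let $\mathcal M_r$ be its image, with $\mathcal M_0=\emptyset$. These sets increase with $r$. They are semialgebraic, so their boundaries are null.

Let $\mathcal O_r$ be the image of the set where $\mu_r$ is a submersion, with the closure of $\mathcal M_{r-1}$ removed. It is an open set of points of rank $r$. By Sard's theorem and Proposition 2.2, the sets $\mathcal O_r$ with $(m+1)/3\le r\le(m+1)/2$ cover almost all of $\mathbb R^m$.

### 3.2 Model assumptions

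**Assumption 3.1.** The $Y_n$ are i.i.d. and independent of $U$, with density $\sum_{i=1}^{k_0}p_i\psi_{\theta_i^0-(0,\rho(0))}$. The weights $p_i$ are positive, the points $\theta_i^0=(a_i^0,b_i^0)$ are distinct, and $b_i^0>\rho(0)$.

Thus every $X_n$ has density $\sum_ip_i\psi_{\theta_i^0}$, which lies in the model.

**Assumption 3.2.** The prior satisfies $0<\Pi(k)\le Ce^{-ck}$ for every $k\ge1$. Given $k$, the weights are $\mathrm{Dirichlet}(\gamma,\dots,\gamma)$ with fixed $\gamma\ge1$. The atoms are independent of the weights and i.i.d. from a law $H$. This law has a bounded, continuous, positive density on $\Theta$, and $H(|a|+b+1/b>x)\le Cx^{-c}$.

### 3.3 The noise averages

Put $\varepsilon=N^{-1/2}$. In case (b) put $\sigma=(c_0N^{-D})^{1/2}$. In case (a) put $m=2$ and $\sigma=N^{-1/6}$; then $\mathcal O_1=\mathbb R^2$ and $R_N=1$. In both cases
$$\sum_n|\rho(n)|^{m+1}<\infty,\qquad\sigma^{m+1}\lesssim\varepsilon\lesssim N^{-c}\sigma^m.\tag{3}$$
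Let $Z_N=(A_j/\sigma^j)_{j=1}^m$, which has rank $R_N$ by (2).

Hermite orthogonality gives $\mathbb EA_j^2=j!N^{-2}\sum_{n,n'\le N}\rho(n-n')^j$. Hence $Z_N$ is tight; in case (a) this uses Hölder's inequality. Fix $\beta$ with $\rho(0)<\beta<\min_ib_i^0$. The same identity gives
$$\mathbb E\sum_{j>m}\frac{A_j^2}{j!\beta^j}\le\frac1N\sum_{n\in\mathbb Z}\sum_{j>m}\Big(\frac{|\rho(n)|}\beta\Big)^j\lesssim\frac1N.\tag{4}$$

**Proposition 3.3.** *In case (b), $Z_N$ converges in total variation to a vector $Z$ whose law depends only on $D$. This law has a density, and its support is $\mathbb R^m$.*

Appendix B gives the proof. A semialgebraic set of positive measure has interior. So Propositions 2.2 and 3.3 give all the claims of Theorem 2.1 about $R=\operatorname{rank}(Z)$, and it remains to prove that the posterior concentrates.

## 4 Proof of Theorem 2.1

The proof has five steps. We reduce the problem to a comparison of prior masses, and we bound from below the mass of good fits with $k_0R_N$ components. We then convert closeness of densities into closeness of moments. Finally we rule out very large counts, and then all other wrong counts.

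By tightness, (4) and Proposition 3.3, it suffices to work on events of the form
$$Z_N\in\mathcal K,\qquad\sum_{j>m}\frac{A_j^2}{j!\beta^j}\le\frac CN,\tag{5}$$
where $r$ is fixed and $\mathcal K\subset\mathcal O_r$ is compact. Indeed, a finite union of such events has probability arbitrarily close to one for large $N$. We condition on $U$, and all estimates are uniform on (5).

### 4.1 Reduction to prior masses

Given $U$, the observations are independent. The average of their densities is
$$\bar f=\sum_ip_i\int\psi_{\theta_i^0+\theta}\,d\nu_N(\theta),\qquad\nu_N=\frac1N\sum_{n\le N}\delta_{(U_n,-\rho(0))},$$
and $M_j(\nu_N)=A_j$. For any $h\ge0$, the arithmetic–geometric mean inequality gives
$$\mathbb E\Big[\prod_{n\le N}h(X_n)\,\Big|\,U\Big]\le\Big(\int h\bar f\Big)^N.\tag{6}$$
This lets $\bar f$ play the role of an i.i.d. truth.

Put $t=\varepsilon\log^2N$. For a constant $C_0$, let $\mathcal S$ be the set of parameters with $k\le C_0\log N$ and $|a_i|,b_i,1/b_i\le N^{C_0}$ for all $i$.

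**Lemma 4.1.** *Let $\mathcal A,\mathcal B$ be sets of parameters determined by $U$, with $\Pi(\mathcal B)>0$ and $\mathrm{KL}(\bar f,f)\le C/N$ on $\mathcal B$. For each $\eta>0$, with conditional probability $1-o(1)$,*
$$\Pi(\mathcal A\mid X_{1:N})\le\frac{N^\eta}{\Pi(\mathcal B)}\Big[\Pi\big(\mathcal A\cap\mathcal S\cap\{\|f-\bar f\|_1\le4t\}\big)+\Pi(\mathcal S^c)+e^{-Nt^2/2}\Big].$$

*Proof.* All expectations are conditional on $U$. Let $L(f)=\prod_n(f/\bar f)(X_n)$. By (6), $\mathbb EL(f)\le1$, so $\mathbb E(\log L(f))_+\le1$. Also $\mathbb E\log L(f)=-N\,\mathrm{KL}(\bar f,f)$. Hence $\mathbb E(\log L(f))_-\le C+1$ on $\mathcal B$. Jensen's and Markov's inequalities give $\int_{\mathcal B}L\,d\Pi\ge N^{-\eta/2}\Pi(\mathcal B)$ with probability $1-o(1)$.

For any set $\mathcal C$ determined by $U$, Markov's inequality gives $\int_{\mathcal C}L\,d\Pi\le N^{\eta/2}\Pi(\mathcal C)$ with probability $1-o(1)$. This accounts for the first two terms.

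For the third term, partition $\mathcal S$ into $e^{O(\log^2N)}$ cells of side $N^{-C'}$ in the weights and atoms. The supremum of $|\nabla_\theta\psi_\theta|$ over a cell has polynomially bounded integral. So for large $C'$, the pointwise supremum $f^+$ of the densities in a cell satisfies $\int f^+\le1+1/N$.

If the cell contains an $f$ with $\|f-\bar f\|_1>4t$, then $\|\sqrt{f^+}-\sqrt{\bar f}\|_2\ge2t-\varepsilon\ge t$. Thus $\int\sqrt{f^+\bar f}\le1+1/(2N)-t^2/2$. Applying (6) to $h=\sqrt{f^+/\bar f}$ gives
$$\mathbb P\big(L(f^+)>e^{-Nt^2/2}\mid U\big)\le e^{1/2-Nt^2/4}.$$
Since $Nt^2=\log^4N$, a union bound over cells finishes the proof. ∎

### 4.2 Good fits with $k_0r$ components

Put
$$\lambda=\sigma^{3r}\prod_{j=1}^m\frac\varepsilon{\sigma^j}.$$

**Lemma 4.2.** *There is a set $\mathcal B$ of parameters with $k=k_0r$ such that $\Pi(\mathcal B)\gtrsim\varepsilon^{k_0-1}\lambda^{k_0}$ and $\mathrm{KL}(\bar f,f)\lesssim1/N$ on $\mathcal B$.*

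*Proof.* A submersion is locally a projection. So there is a compact $\mathcal P\subset\Delta_r\times\mathbb R^{2r}$ such that $\mathrm{Leb}(\mathcal P\cap\mu_r^{-1}E)\gtrsim\mathrm{Leb}(E)$ for all Borel sets $E$ in a fixed neighborhood of $\mathcal K$.

Define $\mathcal B$ by grouping the atoms into $k_0$ blocks of size $r$. Block $i$ has total weight $q_i$, relative weights $w$, and atoms $\theta_i^0+\sigma\cdot\vartheta_l$. For each block we require
$$|q_i-p_i|\le\varepsilon,\qquad(w,\vartheta)\in\mathcal P,\qquad|\mu_r(w,\vartheta)_j-Z_{N,j}|\le\varepsilon/\sigma^j\quad(j\le m).$$
The dilation has Jacobian $\sigma^3$ per atom, and the prior density is bounded below on $\mathcal B$. This gives the mass bound.

Let $\nu_i=q_i\sum_lw_l\delta_{\sigma\cdot\vartheta_l}$ be block $i$, recentered. We use the constraints for $j\le m$, and (2), (3) and (5) for $j>m$, to get
$$\sum_{j\ge0}\frac{M_j(\nu_i-p_i\nu_N)^2}{j!\beta^j}\lesssim\frac1N.\tag{7}$$

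Put $u_i=\int\psi_{(0,\beta)+\theta}\,d(\nu_i-p_i\nu_N)(\theta)$. All atoms here have $|b|<\beta$, so $u_i/\psi_{(0,\beta)}\in L^2(\psi_{(0,\beta)})$. The polynomials $M_j(\cdot,-\beta)$ form an orthogonal basis of this space, with squared norms $j!\beta^j$. Their integrals against $\psi_{(0,\beta)+\theta}$ equal $M_j(\theta)$. By Parseval's identity, the left side of (7) equals $\int u_i^2/\psi_{(0,\beta)}$.

We have $f-\bar f=\sum_iu_i*\psi_{\theta_i^0-(0,\beta)}$. Fix $d>0$ with $2d<\min_ib_i^0-\beta$. For large $N$ and every $i$,
$$f\gtrsim\psi_{\theta_i^0-(0,d)}=\psi_{(0,\beta)}*\psi_{\theta_i^0-(0,\beta+d)}.$$
For positive $u',v'$, the Cauchy–Schwarz inequality gives $(u*v)^2/(u'*v')\le(u^2/u')*(v^2/v')$. Therefore
$$\mathrm{KL}(\bar f,f)\le\int\frac{(f-\bar f)^2}f\lesssim\sum_i\int\frac{u_i^2}{\psi_{(0,\beta)}}\int\frac{\psi^2_{\theta_i^0-(0,\beta)}}{\psi_{\theta_i^0-(0,\beta+d)}}\lesssim\frac1N.\qquad∎$$

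Choose $\alpha$ with $\Pi(\mathcal B)\ge N^{-\alpha}$ for large $N$. Then choose $C_0$ with $\Pi(\mathcal S^c)\le N^{-\alpha-1}$, using Assumption 3.2. Fix $g^*\in\mathcal B$ with density $f^*$. Pinsker's inequality gives $\|f^*-\bar f\|_1\lesssim\varepsilon$. By Lemma 4.1, it now suffices to show
$$\Pi\big(\mathcal E\cap\{k\ne k_0r\}\big)\lesssim N^{-c}\,\Pi(\mathcal B),\qquad\mathcal E=\mathcal S\cap\{\|f-f^*\|_1\le5t\}.\tag{8}$$

### 4.3 From densities to moments

Fix $\eta'>0$ and put $T=N^{\eta'}$. For $g\in\mathcal E$, let $g'$ be its restriction to $\{\|\theta\|\le T\}$. For each fixed $j$,
$$|M_j(g'-g^*)|\lesssim tT^{2j}.\tag{9}$$

To see this, note that a component with $\|\theta\|>T$ puts mass at least $\mathbb P(\mathcal N(0,1)>1)$ outside $[-T,T]$. The density $f^*$ puts superpolynomially small mass there. So $g-g'$ has total weight $O(t)$. Now integrate $x^j1\{|x|\le T^2\}$ against $f-f^*$. The integral and the contribution of $g-g'$ are both $O(tT^{2j})$. For the atoms of $g'$ and $g^*$, the truncation error is superpolynomially small.

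### 4.4 Very large counts

We show that there is a constant $k_1$ with
$$\Pi(\mathcal E\cap\{k>k_1\})\lesssim N^{-\alpha-1}.\tag{10}$$

Fix an integer $J\ge4(\alpha+2)$. Given $k$, form $\lfloor k/(J+1)\rfloor$ disjoint blocks of $J+1$ atoms. Call a block *good* if its atoms satisfy $\|\theta_i\|\le T$ and $V=\det(M_j(\theta_i))_{i,j=0}^J$ satisfies $|V|\ge1/N$.

The polynomial $V$ is nonzero, since it is a Vandermonde determinant when all $b_i=0$. The standard sublevel estimate for polynomials (Carbery and Wright, 2001) bounds the measure of $\{|V|<1/N\}$ in $[-T^2,T^2]^{2J+2}$ by $CT^CN^{-c}$. Take $\eta'$ so small that this is polynomially small and $tT^{2J}\le N^{-1/3}$. By the tail bound on $H$, each block fails to be good with probability $O(N^{-c'})$ for some $c'>0$. The blocks are independent. So for $k_1$ large enough and $k>k_1$, they all fail with probability $O(N^{-\alpha-1})$.

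Otherwise, condition on the atoms, take the first good block, and condition on all weights outside it. Let $q$ be its total weight. Its relative weights have a bounded density, and they map affinely to $(M_j(g'))_{j=1}^J$ with Jacobian $q^J|V|$. So (9) holds for $j\le J$ with conditional probability $O(N^{1-J/3}q^{-J})$.

The variable $q$ is Beta with first parameter $(J+1)\gamma>J$, so $\mathbb Eq^{-J}\lesssim k^J$. As $k\le C_0\log N$, the resulting probability is $O(N^{1-J/4})$. This proves (10).

### 4.5 The remaining counts

We need two deterministic lemmas, proved in Appendix C. The first says that separated groups of boundedly many atoms cannot cancel each other's moments.

**Lemma 4.3.** *Fix integers $k,J$ and disjoint closed semialgebraic sets $B,B'\subset\mathbb R^2$. There are $L$ and $C$ such that, for every $T\ge2$ and every signed measure $\nu$ supported on at most $k$ points of $(B\cup B')\cap\{\|\theta\|\le T\}$,*
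$$\max_{0\le j\le J}|M_j(\nu|_B)|\le T^C\max_{0\le j\le L}|M_j(\nu)|.$$

The second measures the prior cost of additional atoms.

**Lemma 4.4.** *Fix $l\ge1$. For $(w,\theta)\in\Delta_l\times\mathbb D^l$ write $\nu=\sum_iw_i\delta_{\theta_i}$.*

*(i) If $m\ge4$ and $p=m-7/4$, then for each fixed $C$, uniformly in $\sigma\le1$,*
$$\mathrm{Leb}\{|M_j(\nu)|\le C\sigma^j,\ 1\le j\le m\}\lesssim\sigma^{3\min(l,p)}.$$

*(ii) Fix $\eta\in(0,1)$. Uniformly in $\tau\le1$ and in $y$ in a bounded subset of $\mathbb R^4$, the measure of $\{|M_j(\nu)-y_j|\le\tau,\ 1\le j\le4\}$ is $O(\tau^2)$ if $l=1$, is $O(\tau^{3-\eta})$ if $l=2$, and is $O(\tau^{7/2-\eta})$ if $l\ge3$.*

Let $g\in\mathcal E$ have $k\le k_1$ atoms. Fix $d>0$ such that $(k_1+2)d\le1$ and the discs of radius $(k_1+2)d$ about the $\theta_i^0$ are disjoint. For some $s\in\{1,\dots,k_1+1\}$, no atom of $g$ has Euclidean distance from $\{\theta_1^0,\dots,\theta_{k_0}^0\}$ in the interval $(sd,(s+1)d)$.

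Let $B_i$ be the closed disc of radius $sd$ about $\theta_i^0$. Let $l_i$ and $q_i$ be the number and total weight of the atoms in $B_i$, and let $l_0$ count the remaining atoms. Let $\hat\nu_i$ be $g|_{B_i}/q_i$, recentered at $\theta_i^0$.

Fix a small $\eta>0$, and put $\tau=\varepsilon N^\eta$ and $J=\max(m,4)$. Apply Lemma 4.3 to $g'-g^*$, with $B=B_i$ and $B'$ the complement of the open concentric disc of radius $(s+1)d$. Use (9) with a sufficiently small $\eta'$, recenter by (2), and use (7) for $g^*$. For large $N$ this gives
$$|q_i-p_i|\le\tau,\qquad|M_j(\hat\nu_i)-A_j|\le\tau\qquad(1\le i\le k_0,\ 1\le j\le J).\tag{11}$$
In particular, $l_i\ge1$ for every $i\ge1$.

Let $Q_l$ be the measure of the set of $(w,\theta)\in\Delta_l\times\mathbb D^l$ satisfying the moment constraints in (11). For $k\le k_1$ the prior densities of weights and atoms are bounded. We change variables to total and relative weights, which has bounded Jacobian. A given choice of $s$ and of the allocation of atoms then contributes prior mass at most
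$$C\,\tau^{k_0-1+1\{l_0>0\}}\prod_{i=1}^{k_0}Q_{l_i}.\tag{12}$$

We claim that, outside a set of $U$ of probability $o(1)$,
$$Q_l=0\ \ (l<r),\qquad Q_r\lesssim N^{C\eta}\lambda,\qquad Q_l\lesssim N^{C\eta-c}\lambda\ \ (r<l\le k_1),\tag{13}$$
where the exponents $C,c$ do not depend on $\eta$.

The first claim holds because $\mathcal K$ has positive distance from $\mathcal M_{r-1}$, while $\tau/\sigma^m\to0$ for small $\eta$. If $m=2$, then $r=1$ and $\lambda=\varepsilon^2$. If $m=3$, then $r=2$ and $\lambda=\varepsilon^3$. In both cases Lemma 4.4(ii) gives the other two claims.

Let $m\ge4$. Then $Q_l\le\tilde Q_l(Z_N)$, where $\tilde Q_l(z)$ is the measure of $\{|M_j(\nu)-\sigma^jz_j|\le\tau,\ 1\le j\le m\}$. Fubini's theorem and Lemma 4.4(i) give
$$\int_{\mathcal K}\tilde Q_l(z)\,dz\lesssim\sigma^{3\min(l,p)}\prod_{j=1}^m\frac\tau{\sigma^j}.$$
So $\tilde Q_l$ is at most $N^\eta$ times the right side, except on a deterministic subset of $\mathcal K$ of measure $O(N^{-\eta})$. Since $Z_N$ converges in total variation to a law with a density, it lies in that subset with probability $o(1)$. Finally, $r\le\lceil m/2\rceil\le p-1/4$, and (13) follows.

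If $k\ne k_0r$, then some $l_i$ with $i\ge1$ differs from $r$, or else $l_0>0$. In each case (12) is $O(N^{C\eta-c}\varepsilon^{k_0-1}\lambda^{k_0})$. There are boundedly many choices of $s$ and of the allocation. Taking $\eta$ small and adding (10) proves (8), and with it Theorem 2.1. ∎

## 5 Extension to a single growing data set

**Corollary 5.1.** *In the setting of Theorem 2.1(b), almost surely,*
$$\limsup_{N\to\infty}\Pi(k_0r\mid X_{1:N})=1\quad\text{for every integer }r\in\Big[\frac{m+1}3,\frac{m+1}2\Big].$$
*If $m=5$ or $m\ge7$, there are at least two such integers, and each of these posterior probabilities also has lower limit zero.*

*Proof.* We first show that
$$\mathbb P(\{R_N=r\}\cap F)\to\mathbb P(R=r)\,\mathbb P(F)\quad\text{for every event }F.\tag{14}$$
Let $\zeta$ range over finite linear combinations of the $U_n$. The variables $e^{\zeta-\operatorname{Var}\zeta/2}$ span a dense subspace of the square-integrable functions of $U$. So it suffices to show that $R_N$ has the same limit law under each of these tilts.

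A tilt replaces $U_n$ by $U_n+h_n$, with $h_n=\operatorname{Cov}(\zeta,U_n)=O(n^{-D})$. By (2), the change in $A_j$ is a linear combination of the averages $N^{-1}\sum_nh_n^iM_{j-i}(U_n,-\rho(0))$ with $1\le i\le j$. For $j\le m$, such an average has second moment at most
$$CN^{-2}\sum_{n,n'\le N}(nn')^{-iD}(1+|n-n'|)^{-(j-i)D}\lesssim N^{-(j+i)D}=o(\sigma^{2j}).$$
Thus $Z_N$ still converges in law to $Z$. The rank sets have null boundaries, so (14) follows.

Now let $F$ be the event that $\Pi(k_0r\mid X_{1:N})\le1-\eta$ for all $N\ge N_0$. By Theorem 2.1, the left side of (14) tends to zero. Since $\mathbb P(R=r)>0$, we get $\mathbb P(F)=0$ for every $\eta>0$ and $N_0$. ∎

## 6 Related work

For independent data from the model, consistency of the component-count posterior is due to Nobile (1994); see also Guha, Ho and Nguyen (2021). Cai et al. (2020) treat independent data with misspecified shapes. For dependent data, Gassiat (2002) proves consistency of a penalized marginal likelihood for mixtures with Markov regime, and Mendes (2026) gives conditions for consistent penalized order selection. We know of no earlier result that identifies the selected count once dependence is strong enough to destroy consistency.

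The closest work under long memory concerns tests of normality (Beran and Ghosh, 1991; Kulik, 2009; Boutahar, 2010). It is known there that estimating location and scale removes the leading Hermite terms of the empirical process. That observation is the source of the threshold $D=1/3$. Weak convergence of the Hermite averages is due to Dobrushin and Major (1979) and Taqqu (1979), and we use the joint version of Bai and Taqqu (2013). Our support argument uses rapidly oscillating paths, an idea from the support theorems for singular stochastic PDEs of Chouk and Friz (2018) and Tsatsoulis and Weber (2018).

Améndola, Ranestad and Sturmfels (2018) compute the dimensions of Gaussian moment varieties, which gives the lower end of the range in Proposition 2.2. The upper bound uses the construction of Lindsay (1989). Di Dio (2019) studies the worst-case number of Gaussians, with positive variances, needed to match given moments. We need the values attained on open sets when variances may have either sign. To show that the upper bound is attained we use the sign-counting method of Kalai, Moitra and Valiant (2010). For the intermediate values we adapt an argument of Bernardi, Blekherman and Ottaviani (2018).

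Comparing prior masses in overfitted mixtures follows Rousseau and Mengersen (2011), and the bracketing in Lemma 4.1 follows Wong and Shen (1995). Inequality (6) is a standard device in compound estimation (Zhang, 2009). Belkin and Sinha (2010) used Hilbert's basis theorem to control mixture moments, as we do in Lemma 4.3.

## 7 Examples

**Priors.** Assumption 3.2 holds for a geometric prior on $k$, uniform Dirichlet weights, and a normal–inverse-gamma prior on the atoms. This is the univariate version of the model that Cai et al. fit to gene expression data. It also holds for independent normal and inverse-gamma priors with fixed hyperparameters.

**Fractional Gaussian noise.** Let $X$ be standard fractional Gaussian noise with Hurst index $\mathsf H\in(1/2,1)$, so that every $X_n$ is exactly $\mathcal N(0,1)$. Its spectral density is bounded below, so $X$ is the sum of white noise and an independent stationary Gaussian sequence. Theorem 2.1 applies with $k_0=1$ and $D=2-2\mathsf H$.

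| Hurst index | Limiting count |
|---|---|
| $(1/2,\,5/6)$ | 1 |
| $(5/6,\,7/8)\cup(7/8,\,9/10)$ | 2 |
| $(9/10,\,11/12)$ | 2 or 3 |
| $(11/12,\,13/14)$ | 3 |
| $(13/14,\,15/16)\cup(15/16,\,17/18)$ | 3 or 4 |

**A faint drift.** Take three Gaussian subpopulations and $\rho(n)=c_0(1+|n|)^{-0.18}$, for any $c_0>0$. By taking $c_0$ small, all correlations between distinct observations can be made as small as we like. Here $m=5$. With probability tending to one, the posterior concentrates on either six or nine components. Almost surely it returns to each of them infinitely often.

## 8 Discussion

Correct component shapes do not make the component-count posterior reliable. The failure can also be harder to notice than divergence. When $R$ takes a single value, refitting on longer records eventually gives the same confident and wrong answer with high probability.

The results are asymptotic, and for a faint drift the sample sizes involved may be very large. We have not treated the boundary exponents $D\in\{1/3,1/4,\dots\}$, where one further Hermite average competes with the logarithmic complexity penalty. Multivariate components and Dirichlet parameters below one also remain open.

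## Appendix A. Proof of Proposition 2.2

**Finite rank.** For $z\in\mathbb R^{2k}$ and $v\in\mathbb R$, define a linear functional $\ell_v$ on polynomials of degree at most $2k$ by
$$\sum_j\ell_v(x^j)\frac{y^j}{j!}\equiv e^{vy^2/2}\Big(1+\sum_{j\ge1}z_j\frac{y^j}{j!}\Big)\pmod{y^{2k+1}}.$$
If a probability measure with atoms $a_i$ has moments $\ell_v(x^j)$ for $j\le n$, then the atoms $(a_i,-v)$ represent $(z_1,\dots,z_n)$ in (1).

As $v\to\infty$, the numbers $v^{-j/2}\ell_v(x^j)$ tend to the standard normal moments. So for large $v$, the form $q\mapsto\ell_v(q^2)$ is positive definite in degree at most $k$. Gaussian quadrature then matches the moments through order $2k-1$. Padding with zeros shows that every $z\in\mathbb R^m$ has a representation (1) on the line $b=-v$, for all sufficiently large $v$.

**Almost every point has rank at most $\lceil m/2\rceil$.** By Fubini's theorem we may take $m=2k$. The form is not positive definite for very negative $v$. Let $v_0$ be the largest $v$ at which it is not. At $v_0$ it is positive semidefinite and singular. Let $q$ be a monic null polynomial of least degree $l\ge1$. By Cauchy–Schwarz, $\ell_{v_0}(qx^i)=0$ for $i\le k$.

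If $l<k$, these relations determine $z_1,\dots,z_{2l+1}$ polynomially from $2l$ numbers: $v_0$, the $l$ free coefficients of $q$, and $\ell_{v_0}(x),\dots,\ell_{v_0}(x^{l-1})$. Such $z$ form a null set.

If $l=k$, Gaussian quadrature at the zeros of $q$ has positive weights and is exact through degree $2k-1$. It is also exact on $q^2$, hence through degree $2k$. So $z$ has rank at most $k$.

**The upper bound is attained.** It suffices to show that $\mathbb R^{2k+1}\setminus\mathcal M_k$ has interior, and then to take $k=\lceil m/2\rceil-1$. Let
$$u=\psi_{(0,1)}1_{(0,\infty)}-\omega,$$
where $\omega\ge0$ is bounded, has compact support in $(-\infty,0)$, and has integral less than $1/2$. The moments of such $\omega$ of orders $0,\dots,2k+1$ form a convex set that contains $0$ and spans $\mathbb R^{2k+2}$. Hence the normalized moment vectors $z_j=\int x^ju/\int u$ fill a set with interior.

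Suppose one of them lies in $\mathcal M_k$. Then there are $c_i>0$ and $(a_i,b_i)\in\mathbb R^2$ such that, for large $v$,
$$F=u*\psi_{(0,v)}-\sum_{i\le k}c_i\psi_{(a_i,b_i+v)}$$
has vanishing moments of orders $0,\dots,2k+1$.

Gaussian convolution does not increase the number of sign changes of a signed measure (Karlin, 1968). Adding a point mass increases that number by at most two. By inserting components from widest to narrowest, we see that a linear combination of $l+1$ Gaussians has at most $2l$ sign changes.

Suppose exactly $l$ of the $b_i$ are positive. The function $u-\sum_{b_i>0}c_i\psi_{(a_i,b_i)}$ is nonpositive on the negative axis and has at most $2l$ sign changes on the positive axis. So it has at most $2l+1$ in all. Run the heat flow up to variance $v$, subtracting each remaining $c_i\delta_{a_i}$ when the accumulated variance is $-b_i$. The result is $F$, which therefore has at most $2k+1$ sign changes.

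Some nonzero polynomial of degree at most $2k+1$ thus has a nonnegative product with $F$. The product has integral zero, so $F=0$. This gives $\hat u(y)=\sum_ic_ie^{\mathrm ia_iy-b_iy^2/2}$. The Riemann–Lebesgue lemma forces every $b_i>0$, because the terms with smallest $b_i$ have a nonzero almost periodic coefficient. Then $u>0$ almost everywhere, a contradiction.

**The lower end.** Theorem 1 of Améndola et al. (2018) states that the first $m$ moments of $r$-component univariate Gaussian mixtures form a variety of dimension $\min(m,3r-1)$. This is the generic rank of the Jacobian of $\mu_r$. So $\mathcal M_r$ is null if $3r<m+1$, and it has interior otherwise.

**No gaps.** Suppose $3r\ge m+1$ and $\mathcal M_{r+1}\setminus\mathcal M_r$ is null. Let $\mathcal C$ be the closure of the interior of $\mathcal M_r$. For $w\in(0,1)$ and $\theta\in\mathbb R^2$, the map $z\mapsto(1-w)z+w\mu_1(\theta)$ sends that interior to an open subset of $\mathcal M_{r+1}$. Almost all of this subset lies in the interior of $\mathcal M_r$, so the map preserves $\mathcal C$.

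Every $y\in\mathbb R^m$ has finite rank, so iteration gives $(1-w)z+wy\in\mathcal C$ for all $z\in\mathcal C$. Letting $w\to1$ gives $\mathcal C=\mathbb R^m$. Hence $\mathcal M_r$ has full measure, which forces $r\ge\lceil m/2\rceil$. ∎

## Appendix B. Proof of Proposition 3.3

Let $G(dx)=c_D|x|^{D-1}dx$ be the measure with Fourier transform $|t|^{-D}$. Let $I_j$ be the $j$-fold Wiener–Itô integral against the Gaussian spectral measure with control $G$. For a function $g$ on $[0,1]$, put
$$g^{[j]}(x_1,\dots,x_j)=\int_0^1e^{\mathrm it(x_1+\dots+x_j)}g(t)\,dt.$$
We use two published results.

1. Since $mD<1$, the vector $Z_N$ converges in law to $Z=(I_j(1^{[j]}))_{j\le m}$ (Bai and Taqqu, 2013, Theorem 3.3, with our normalization).
2. Suppose random vectors with coordinates in a fixed finite sum of Wiener chaoses converge in law. If their Malliavin matrices $\Gamma_N$ satisfy $\inf_N\mathbb E\det\Gamma_N>0$, then the limit has a density and the convergence holds in total variation (Nourdin, Nualart and Poly, 2013, Theorem 4.1).

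**Total variation.** Let $K\phi(t)=\int_0^1|t-s|^{-D}\phi(s)\,ds$. For continuous $\phi$, the variable $\zeta_\phi=(N\sigma)^{-1}\sum_{n\le N}\phi(n/N)U_n$ has bounded variance. Its Cameron–Martin direction satisfies
$$h_n^\phi=\operatorname{Cov}(\zeta_\phi,U_n)=\sigma\big(K\phi(n/N)+o(1)\big)$$
uniformly in $n\le N$. Put $\phi_i=(K1)^{i-1}$ for $1\le i\le m$. These functions are linearly independent because $K1$ is continuous and nonconstant.

Let $P_N(U)$ be the determinant of the derivatives of the $Z_{N,j}$ in the directions $h^{\phi_i}$. The Cauchy–Schwarz inequality for Gram determinants gives $P_N^2\lesssim\det\Gamma_N$.

The function $s\mapsto\mathbb EP_N(U+sh^{\phi_1})$ is a polynomial of degree at most $m(m-1)/2$. Its coefficient in that degree is
$$\det\Big(\frac j{N\sigma^j}\sum_{n\le N}(h_n^{\phi_1})^{j-1}h_n^{\phi_i}\Big)_{i,j}\longrightarrow m!\det\Big(\int_0^1\phi_j\,K\phi_i\Big)_{i,j}.$$
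The limit is positive because $K$ is strictly positive definite. By the Cameron–Martin formula, the polynomial is $O((\mathbb EP_N^2)^{1/2})$ on $[-1,1]$. So $\liminf_N\mathbb E\det\Gamma_N>0$, and result 2 applies.

**Support.** Fix $z\in\mathbb R^m$ and put $z_0=1$. Split the spectral measure at frequency $\Lambda$. The low frequencies define a smooth Gaussian process $\zeta(t)=I_1(e^{\mathrm itx}1_{|x|\le\Lambda})$ with variance $v=G([-\Lambda,\Lambda])$. This process has full support in $C[0,1]$, since the Fourier transform of a nonzero signed measure on $[0,1]$ cannot vanish on an interval.

Put $g_l=M_l(\zeta,-v)$, and let $I_i^>$ denote integration over the high frequencies only. Then
$$Z_j=\int_0^1g_j+\sum_{i=1}^j\binom jiI_i^>\big(g_{j-i}^{[i]}\big).$$
The high frequencies are independent of $\zeta$. Writing $\tilde g_l=g_l-z_l$, we get
$$\mathbb E\big[(Z_j-z_j)^2\mid\zeta\big]\lesssim\Big(\int_0^1\tilde g_j\Big)^2+\sum_{i=1}^j\Big[z_{j-i}^2\,\mathbb EI_i^>(1^{[i]})^2+\iint_{[0,1]^2}\frac{\tilde g_{j-i}(t)\tilde g_{j-i}(s)}{|t-s|^{iD}}\,dt\,ds\Big].\tag{15}$$

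Choose $\Lambda$ so large that the terms $\mathbb EI_i^>(1^{[i]})^2$ are small and, by Appendix A, $z$ has a representation on the line $b=-v$. Take a periodic step function that visits the atoms of this representation for times proportional to their weights. Speeding it up and smoothing its jumps gives uniformly bounded continuous functions $\chi_n$ such that $M_l(\chi_n,-v)\to z_l$ weakly in $L^2[0,1]$ for $l\le m$.

The kernels $|t-s|^{-iD}$ are integrable. So the other terms in (15) are small when $n$ is large and $\zeta$ is uniformly close to $\chi_n$. This event has positive probability. By Markov's inequality, $Z$ charges every neighborhood of $z$. ∎

## Appendix C. Proofs of Lemmas 4.3 and 4.4

### C.1 Proof of Lemma 4.3

For $\nu=\sum_{i\le k}c_i\delta_{\theta_i}$, the moment $M_j(\nu)$ is a polynomial in $(c,\theta)$. It is linear in $c$ and homogeneous of degree $j$ under dilation of the atoms. Apply Hilbert's basis theorem and take homogeneous parts. This gives an $L$ such that
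$$M_j(\nu)=\sum_{l\le L}P_{jl}(\theta_1,\dots,\theta_k)M_l(\nu)\qquad(j>L),\tag{16}$$
where each $P_{jl}$ is a homogeneous polynomial of degree $j-l>0$.

Fix $T$, and suppose the inequality fails with every finite constant in place of $T^C$. Take a sequence of measures along which the ratio of the two maxima tends to infinity. Pass to a subsequence along which the atoms converge, and group the atoms by their distinct limits $(a_s,b_s)$. Each group eventually lies in just one of $B$ and $B'$.

Let $\nu_s$ be group $s$ recentered at its limit, and normalize so that $\max_s\max_{l\le L}|M_l(\nu_s)|=1$. This is possible because otherwise (16) would make all moments of $\nu|_B$ vanish. By (16), $M_j(\nu_s)\to0$ for $j>L$. So along a further subsequence, the series $\sum_jM_j(\nu_s)x^j/j!$ converge coefficientwise to polynomials $P_s$, not all zero.

Each moment of $\nu|_B$ stays bounded. Hence $M_j(\nu)\to0$ for $j\le L$, and then for all $j$ by (16). In the limit,
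$$\sum_sP_s(x)e^{a_sx+b_sx^2/2}\equiv0.$$
This is impossible, since the nonzero term with lexicographically largest $(b_s,a_s)$ dominates as $x\to+\infty$.

The best constant is therefore finite for each $T$. It is nondecreasing in $T$, and it is semialgebraic by the Tarski–Seidenberg theorem. So it grows at most polynomially. ∎

### C.2 Proof of Lemma 4.4(i)

For $\xi\in\mathbb R^m$ let $u_\xi=\sum_{j=1}^m\xi_jM_j$, and let $S(\xi)$ be the area of $\{\theta\in\mathbb R^2:|u_\xi(\theta)|\le1\}$. The key estimate is
$$\int_{[-1,1]^m}S(\xi)^p\,d\xi<\infty.\tag{17}$$

**The lemma follows from (17).** Rescaling $\sigma$, we may take $C=1$. The constraints persist when all weights shrink by a common factor. So, at the cost of a constant, we may let $w$ range over $[0,1]^l$.

Let $\chi\ge0$ be a multiple of the Fejér kernel, with $\chi\ge1$ on $[-1,1]$ and with $\hat\chi$ bounded and supported in $[-1,1]$. The measure in question is at most a constant times
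$$\int_{\mathbb D^l}\int_{\mathbb R^l}\prod_i\chi(w_i)\prod_{j=1}^m\chi\Big(\sum_iw_iM_j(\sigma^{-1}\cdot\theta_i)\Big)\,dw\,d\theta.$$
Apply Fourier inversion to the second product and integrate over $w$. The display is at most a constant times
$$\int_{[-1,1]^m}\Big(\int_{\mathbb D}\big|\hat\chi\big(u_\xi(\sigma^{-1}\cdot\theta)\big)\big|\,d\theta\Big)^ld\xi\lesssim\int_{[-1,1]^m}\min\{1,\sigma^3S(\xi)\}^l\,d\xi\lesssim\sigma^{3\min(l,p)}.$$

**A Wronskian.** Put $e_j=M_j/j!$, so that $\partial_ae_j=e_{j-1}$ and $je_j=ae_{j-1}+be_{j-2}$. The recurrence shows that $e_m$ and $e_{m-1}$ have no common zero other than $\theta=0$. Let $W=e_{m-1}^2-e_me_{m-2}$, so that $\partial_aW=e_{m-1}e_{m-2}-e_me_{m-3}$.

Suppose $W=\partial_aW=0$ at some $\theta\ne0$. Then $e_m\ne0$, and $e_{m-i}=x^ie_m$ for $i\le3$, where $x=e_{m-1}/e_m$. The recurrence gives $m=ax+bx^2$ and $(m-1)x=ax^2+bx^3=mx$. These force $x=0$ and $m=0$, a contradiction.

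So the zeros of $W$ away from the origin are regular. By homogeneity, for every $\kappa\in(0,1)$,
$$\int_{s\le\|\theta\|<2s}|W(\pm\theta)|^{-\kappa}d\theta\lesssim s^{3-(2m-2)\kappa}.\tag{18}$$

**Proof of (17).** For $\xi\ne0$ and fixed $b$, the set $\{a:|u_\xi(a,b)|\le1\}$ is a union of at most $m$ disjoint compact intervals. For $s\in\{1,2,4,\dots\}$ and $\ell\in2^{\mathbb Z}$, let $E_{s,\ell}(\xi)$ consist of the points with $s\le\|\theta\|<2s$ that lie in such an interval of length in $[\ell,2\ell)$. Its area is $O(s^2\ell)$.

Fix $\theta$, and put $c_j=\partial_a^ju_\xi(\theta)$. If $\theta\in E_{s,\ell}(\xi)$, then Markov's inequality for derivatives of polynomials gives $|c_j|\lesssim\ell^{-j}$ for $0\le j\le m$. We bound the measure of the set of such $\xi\in[-1,1]^m$ in two cases.

*Case $\ell\le1$.* Fix $\xi_1,\dots,\xi_{m-2}$. The map $(\xi_{m-1},\xi_m)\mapsto(c_0,c_1)$ has determinant a nonzero constant times $W(\theta)$. So the measure is $O(\ell^{-1}/|W(\theta)|)$.

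*Case $\ell>1$.* The map $\xi\mapsto(c_1,\dots,c_m)$ is triangular with constant nonzero determinant. By (2), $u_\xi(\theta')=\sum_{j=0}^mc_je_j(\theta'-\theta)$. Since $u_\xi(0)=0$ and $\partial_au_\xi(0)=\xi_1$,
$$\Big|\sum_{j\ge1}c_je_j(-\theta)\Big|=|c_0|\le1,\qquad\Big|\sum_{j\ge1}c_je_{j-1}(-\theta)\Big|=|\xi_1|\le1.$$
Given $c_1,\dots,c_{m-2}$, these inequalities confine $(c_{m-1},c_m)$ to a set of area $O(1/|W(-\theta)|)$. So the measure is $O(\ell^{-(m-1)(m-2)/2}/|W(-\theta)|)$.

The measure is also at most $2^m$, so we may raise either bound to the power $\kappa$. By Fubini's theorem and (18),
$$\int_{[-1,1]^m}\operatorname{area}(E_{s,\ell}(\xi))^p\,d\xi\lesssim(s^2\ell)^{p-1}s^{3-(2m-2)\kappa}\times\begin{cases}\ell^{-\kappa},&\ell\le1,\\ \ell^{-\kappa(m-1)(m-2)/2},&\ell>1.\end{cases}$$

Take $\kappa$ close to $1$. The exponent of $s$ is $(2m-2)(1-\kappa)-1/2<0$. For $m\ge4$ we have $1<p-1<(m-1)(m-2)/2$. So the exponent of $\ell$ is positive for $\ell\le1$ and negative for $\ell>1$. Since $S\le C+\sum_{s,\ell}\operatorname{area}(E_{s,\ell})$, Minkowski's inequality gives (17). ∎

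### C.3 Proof of Lemma 4.4(ii)

The constraints confine the formal cumulants $\kappa_1,\dots,\kappa_4$ of the moments $M_j(\nu)$ to intervals of length $O(\tau)$. Translating all atoms by $\theta'$ adds $\theta'$ to $(\kappa_1,\kappa_2)$ and leaves $\kappa_3,\kappa_4$ unchanged. Average over $\theta'\in\mathbb D$. This bounds the measure by $C\tau^2$ times the measure of the subset of $\Delta_l\times(2\mathbb D)^l$ on which the constraints on $\kappa_3,\kappa_4$ hold. The case $l=1$ follows.

Let $l\ge2$, and let $(\tilde a_i,\tilde b_i)$ be the atoms minus their weighted mean. Then
$$\kappa_3=\sum_iw_i(\tilde a_i^3+3\tilde a_i\tilde b_i),\qquad\kappa_4=\sum_iw_i(\tilde a_i^4+6\tilde a_i^2\tilde b_i+3\tilde b_i^2)-3\Big(\sum_iw_i\tilde a_i^2\Big)^2.$$
Fix $w$ and $a$. The function $\kappa_3$ is affine in $b$, with gradient $3(w_i\tilde a_i)_i$. Moreover $w_1\tilde a_1=w_1(1-w_1)(a_1-a')$, where $a'$ is the weighted mean of $a_2,\dots,a_l$. So $b$ lies in a bounded slab of width at most
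$$C\Big(\frac\tau{w_1(1-w_1)|a_1-a'|}\Big)^{1-\eta}.$$
Integrating over $w$ and $a$ settles $l=2$.

Let $l\ge3$. By symmetry we may assume that $w_l$ is the smallest weight. Choose a unit vector $x$ orthogonal to both $(w_i)$ and $(w_i\tilde a_i)$. As $b$ moves in direction $x$, the cumulant $\kappa_3$ is constant, while $\kappa_4$ is quadratic with leading coefficient $3\sum_iw_ix_i^2\ge3w_l$. The constraint on $\kappa_4$ therefore contributes a further factor $O((\tau/w_l)^{1/2})$. The pair $(w_1,w_l)$ has a bounded density under the uniform law on $\Delta_l$, so the product of the two bounds integrates to $O(\tau^{3/2-\eta})$. ∎

## References

- Améndola, C., Ranestad, K. and Sturmfels, B. (2018). Algebraic identifiability of Gaussian mixtures. *Int. Math. Res. Not.* arXiv:1612.01129.
- Bai, S. and Taqqu, M. S. (2013). Multivariate limit theorems in the context of long-range dependence. *J. Time Series Anal.* arXiv:1211.0576.
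- Belkin, M. and Sinha, K. (2010). Polynomial learning of distribution families. *FOCS*.
- Beran, J. and Ghosh, S. (1991). Slowly decaying correlations, testing normality, nuisance parameters. *J. Amer. Statist. Assoc.*
- Bernardi, A., Blekherman, G. and Ottaviani, G. (2018). On real typical ranks. *Boll. Unione Mat. Ital.*
- Boutahar, M. (2010). Behaviour of skewness, kurtosis and normality tests in long memory data. *Stat. Methods Appl.*
- Cai, D., Campbell, T. and Broderick, T. (2020). Finite mixture models do not reliably learn the number of components. arXiv:2007.04470.
- Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*
- Chouk, K. and Friz, P. K. (2018). Support theorem for a singular SPDE: the case of gPAM. *Ann. Inst. H. Poincaré Probab. Statist.*
- di Dio, P. J. (2019). The multidimensional truncated moment problem: shape and Gaussian mixture reconstruction from derivatives of moments. arXiv:1907.00790.
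- Dobrushin, R. L. and Major, P. (1979). Non-central limit theorems for non-linear functionals of Gaussian fields. *Z. Wahrsch. Verw. Gebiete*.
- Gassiat, E. (2002). Likelihood ratio inequalities with applications to various mixtures. *Ann. Inst. H. Poincaré Probab. Statist.*
- Guha, A., Ho, N. and Nguyen, X. (2021). On posterior contraction of parameters and interpretability in Bayesian mixture modeling. *Bernoulli*.
- Kalai, A. T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *STOC*.
- Karlin, S. (1968). *Total Positivity*. Stanford University Press.
- Kulik, R. (2009). Empirical process of long-range dependent sequences when parameters are estimated. *J. Statist. Plann. Inference*.
- Lindsay, B. G. (1989). Moment matrices: applications in mixtures. *Ann. Statist.*
- Mendes, E. F. (2026). Consistent order selection under non-identifiability and dependence. arXiv:2609.23220.
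- Miller, J. W. and Harrison, M. T. (2018). Mixture models with a prior on the number of components. *J. Amer. Statist. Assoc.*
- Nobile, A. (1994). *Bayesian Analysis of Finite Mixture Distributions*. PhD thesis, Carnegie Mellon University.
- Nourdin, I., Nualart, D. and Poly, G. (2013). Absolute continuity and convergence of densities for random vectors on Wiener chaos. *Electron. J. Probab.* arXiv:1207.5115.
- Richardson, S. and Green, P. J. (1997). On Bayesian analysis of mixtures with an unknown number of components. *J. R. Stat. Soc. B*.
- Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Stat. Soc. B*.
- Taqqu, M. S. (1979). Convergence of integrated processes of arbitrary Hermite rank. *Z. Wahrsch. Verw. Gebiete*.
- Tsatsoulis, P. and Weber, H. (2018). Spectral gap for the stochastic quantization equation on the 2-dimensional torus. *Ann. Inst. H. Poincaré Probab. Statist.*
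- Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.*
- Zhang, C.-H. (2009). Generalized maximum likelihood estimation of normal mixture densities. *Statist. Sinica*.
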